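# A One-Lemma Proof of the Sensitivity Theorem for Stochastic Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sensitivity Analysis, Stochastic Policy Gradient, Likelihood Ratio, Bi-level Reinforcement Learning

## Summary

The main result of Anand et al. (2025), their Theorem 1, gives the derivative of a stationary policy with respect to the parameters of the simulator that trained it. We prove that theorem, with an explicit expression for each term, from a single rule for differentiating a discounted sum.

## Contributions

1. We obtain the critic sensitivities, the distribution sensitivities and the Jacobian of the policy gradient by three substitutions in one identity.

   **Context:** The original proof uses likelihood ratios for the distribution and a separate operator argument for the critic. The identity we use is classical (Glynn, 1990; L'Ecuyer, 1990). Our contribution is the reduction of the whole theorem to it.

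2. We justify differentiation under the integral by a second-moment condition, and show that the theorem can fail when this step has no justification.

   **Context:** The original proof assumes the Leibniz rule. Our statement also covers that assumption, under which the lemma takes three lines.

## Abstract

Adapting a simulator to improve real-world performance requires knowing how the trained policy responds to the simulator's parameters. For stochastic policy gradient (SPG) methods, Anand et al. (2025) express this response through sensitivities of the critic and of the discounted state–action distribution. We give a short, self-contained proof of their formula. The critic is a discounted sum of rewards, and the policy gradient is a discounted sum of the score times the critic, so one product rule differentiates both. The proof covers general state and action spaces and an infinite horizon. It uses no Bellman equation, contraction argument, Neumann series or policy gradient theorem.

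## 1 Introduction

A reinforcement learning (RL) policy trained in simulation depends on the simulated dynamics and reward. Bi-level RL uses this dependence to tune the simulator by gradient ascent on the real-world return. For SPG training, the required derivative is supplied by Theorem 1 of Anand et al. (2025).

The hypotheses of that theorem include those of the implicit function theorem (IFT). The work therefore lies in computing the Jacobian of the policy gradient. The original proof splits this Jacobian into parts and treats them by two methods. It differentiates the distribution using trajectory likelihood ratios. It differentiates the critic by placing the Bellman equation in a Banach space, deriving a Poisson equation, inverting it by a Neumann series, and computing two derivatives of the Markov operator.

We observe that the first method does everything once the integrand is allowed to depend on the parameters. Each quantity to be differentiated has the form $\mathbb E\sum_t\gamma^t f(s_t,a_t)$, which is a single integral over finite paths. The policy and simulator parameters can also be handled together.

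Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 examines their assumptions on examples. Sections 6 and 7 discuss and conclude. The complete proof is in Appendix A.

## 2 Related Work

Apart from Anand et al. (2025), the closest result is Theorem 1 of Wang et al. (2021). They derive the finite-horizon policy gradient, differentiate it over whole trajectories with respect to policy and model parameters, and use the result for implicit differentiation. Their formulas contain sampled returns instead of a critic. The policy Hessian alone is treated by Baxter and Bartlett (2001) and, in terms of the critic, by Furmston and Lever (2015, Theorem 3). More recently, Shi et al. (2026) obtain related policy sensitivities by unrolling and differentiating Bellman recursions, and Anand et al. (2026) treat reparameterized simulators.

Our tools are known. Likelihood-ratio differentiation is developed in Glynn (1990) and Williams (1992), and with a parameter-dependent integrand in L'Ecuyer (1990). Toussaint and Storkey (2006) represent a discounted problem as a mixture of finite-time problems. Reusing a first-order rule to obtain higher derivatives underlies Schulman et al. (2015) and Foerster et al. (2018). Our interchange step is a standard uniform-integrability argument. Related criteria appear in Ibragimov and Has'minskii (1981) and L'Ecuyer (1995).

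## 3 Preliminaries

### In-sim Reinforcement Learning

The state and action spaces carry $\sigma$-finite reference measures. With respect to these, the policy and the simulator have jointly measurable densities $\pi_\phi(a\mid s)$ and $\mathcal P_\theta(s'\mid s,a)$. The measurable reward is $R_\theta(s,a)$, the discount factor is $\gamma\in(0,1)$, and the initial distribution $\rho^0$ is fixed. Write
$$
x=(\phi,\theta),\qquad z=(s,a),\qquad \psi_\phi(z)=\nabla_\phi\log\pi_\phi(a\mid s).
$$

We run the simulated chain $(z_t)$ from two kinds of start. The *on-policy start* draws $s_0\sim\rho^0$ and $a_0\sim\pi_\phi$, and has expectation $\mathbb E_x$. A *fixed start* sets $z_0=z$, and has expectation $\mathbb E^z_x$. The discounted distribution, the critic and the SPG are defined by
$$
\mathbb E_{\hat\rho_x}[f]=\mathbb E_x\sum_{t\ge0}\gamma^t f(z_t),\qquad
Q_x(z)=\mathbb E^z_x\sum_{t\ge0}\gamma^tR_\theta(z_t),\qquad
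\hat\varphi(x)=\mathbb E_{\hat\rho_x}[\psi_\phi Q_x].
\tag{1}
$$
Normalizing $\hat\rho_x$ would introduce a factor $1-\gamma$ that cancels in the sensitivity formula.

### Discounted Sums as Path Integrals

Give each finite path $\tau=(z_0,\dots,z_t)$ the weight
$$
p_x(\tau)=\gamma^t\,\pi_\phi(a_0\mid s_0)\prod_{j=1}^t\mathcal P_\theta(s_j\mid z_{j-1})\,\pi_\phi(a_j\mid s_j).
$$
Let $\int$ denote summation over $t$ together with integration over paths, using $\rho^0$ for $s_0$ and the reference measures elsewhere. For a fixed start, omit the factor $\pi_\phi(a_0\mid s_0)$ and hold $z_0=z$. For either start,
$$
\mathbb E\sum_{t\ge0}\gamma^tf(z_t)=\int p_xf,\qquad \int p_x=\frac1{1-\gamma},
\tag{2}
$$
where $f$ is evaluated at the last point of the path.

**Notation:** The parameter $x$ ranges over an open ball $U$ around the point of interest $\bar x=(\bar\phi,\bar\theta)$. The symbol $\partial$ is the partial derivative in any one coordinate of $x$. The one-step and accumulated scores are
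$$
\ell_j=\partial\log\mathcal P_\theta(s_j\mid z_{j-1})+\partial\log\pi_\phi(a_j\mid s_j)\quad(j\ge1),\qquad W_t=\sum_{j=0}^t\ell_j .
$$
Here $\ell_0=\partial\log\pi_\phi(a_0\mid s_0)$ for the on-policy start and $\ell_0=0$ for a fixed start. A logarithmic derivative is set to zero where its density vanishes. In matrix expressions, $\psi_\phi$ is a column and gradients of $Q_x$ are rows.

## 4 Sensitivity Analysis of Stochastic Policy Gradient

The first two assumptions follow Anand et al. (2025). We include their positivity requirement on the policy and the second derivative that appears in their formula.

**Assumption 1.** The functions $\pi_\phi$, $\mathcal P_\theta$ and $R_\theta$ are $C^1$ in their parameters. The set where $\pi_\phi>0$ does not depend on $\phi$, and on that set $\log\pi_\phi$ is twice differentiable in $\phi$.

**Assumption 2.** The map $\hat\varphi$ is $C^1$ on $U$, $\hat\varphi(\bar x)=0$, and $\nabla_\phi\hat\varphi(\bar x)$ is nonsingular.

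The original proof also passes derivatives through integrals and infinite sums. We make this explicit. Fix a start, and let $f_x(z)$ have partial derivatives in $x$ at $\bar x$. Suppose that $\int p_x|f_x|$ is finite on $U$, and that $\int p_x|\partial f_x|$ and $\int p_x|f_xW_t|$ are finite at $\bar x$. Put
$$
h_t=\partial f_x(z_t)+f_x(z_t)W_t .
$$
We call $f_x$ *admissible* if at least one of the following holds for all $\partial$.

- **(L)** The Leibniz rule $\partial\int p_xf_x=\int\partial(p_xf_x)$ is valid at $\bar x$.
- **(M)** The function $f_x(z)$ is $C^1$ in $x\in U$, and $\sup_{x\in U}\mathbb E\sum_t\gamma^t|h_t|^2<\infty$.

Condition (L) is the convention of Appendix A of Anand et al. (2025). Condition (M) is a precise form of the bound on Monte Carlo second moments that they impose in Appendix B. It assumes no interchange of limits, and Section 5 verifies it from the problem data.

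**Assumption 3.** The reward $R_\theta$ is admissible for every fixed start. The integrand $\psi_\phi Q_x$ and its frozen copy $\bar\eta=\psi_{\bar\phi}Q_{\bar x}$ are admissible for the on-policy start.

The proof needs only the following lemma.

**Lemma 1 (Sensitivity of a discounted sum).** *For either start and any admissible $f_x$, we have at $\bar x$*
$$
\partial\,\mathbb E\sum_{t\ge0}\gamma^tf_x(z_t)=\mathbb E\sum_{t\ge0}\gamma^t\bigl(\partial f_x(z_t)+f_x(z_t)W_t\bigr).
\tag{3}
$$
*Under (M), this holds throughout $U$, and both sides are continuous in $x$.*

**Theorem 1 (Sensitivity of in-sim SPG; Anand et al., 2025).** *Under Assumptions 1–3, the solutions of $\hat\varphi(\phi,\theta)=0$ near $\bar x$ form the graph of a $C^1$ map $\theta\mapsto\phi(\theta)$. With all terms evaluated at $\bar x$,*
$$
\begin{aligned}
\nabla_\theta\phi=-\Bigl(&\mathbb E_{\hat\rho_x}\bigl[\nabla_{\phi\phi}\log\pi_\phi\,Q_x+\nabla_\phi\log\pi_\phi\,\nabla_\phi Q_x\bigr]+\nabla_\phi\mathbb E_{\hat\rho_x}[\bar\eta]\Bigr)^{-1}\\
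\Bigl(&\mathbb E_{\hat\rho_x}\bigl[\nabla_\phi\log\pi_\phi\,\nabla_\theta Q_x\bigr]+\nabla_\theta\mathbb E_{\hat\rho_x}[\bar\eta]\Bigr).
\end{aligned}
\tag{4}
$$
*The critic and distribution sensitivities in (4) are*
$$
\partial Q_x(z)=\mathbb E^z_x\sum_{t\ge0}\gamma^t\bigl(\partial R_\theta(z_t)+R_\theta(z_t)W_t\bigr),
\tag{5}
$$
$$
\partial\,\mathbb E_{\hat\rho_x}[\bar\eta]=\mathbb E_x\sum_{t\ge0}\gamma^t\,\psi_\phi(z_t)Q_x(z_t)\,W_t .
\tag{6}
$$

Because $\bar\eta$ is frozen, the last term in each bracket of (4) differentiates only the distribution, as in the original statement. The summands in (6) are those of the original sample estimators, here carrying the discount weight $\gamma^t$. Reordering (5) gives the form of the critic sensitivities in Lemma 2 of Anand et al. (2025).

**Corollary 1.** *Suppose also that, at $\bar x$, the reward is bounded and $\mathbb E^z_x\sum_{j\ge1}\gamma^j|\ell_j|<\infty$ for all $\partial$. Then at $\bar x$,*
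$$
\begin{aligned}
\nabla_\theta Q_x(z)&=\mathbb E^z_x\Bigl[\sum_{t\ge0}\gamma^t\nabla_\theta R_\theta(z_t)+\sum_{j\ge1}\gamma^j\,\nabla_\theta\log\mathcal P_\theta(s_j\mid z_{j-1})\,Q_x(z_j)\Bigr],\\
\nabla_\phi Q_x(z)&=\mathbb E^z_x\sum_{j\ge1}\gamma^j\,\psi_\phi(z_j)^{\top}Q_x(z_j).
\end{aligned}
$$

Appendix A proves these three statements.

## 5 Illustrative Examples

The following criterion checks Assumption 3 directly from the model and the policy. It is proved in Appendix B and is not used in the proof of Theorem 1.

**Proposition 1.** *Let Assumption 1 hold with $\log\pi_\phi$ of class $C^2$, and let $R_\theta$ and $\nabla_\theta R_\theta$ be bounded uniformly in $z$ and $x\in U$. Suppose that there are measurable functions $b_t(z_0,\dots,z_t)$, independent of $x$, such that*
$$
|\psi_\phi(z_t)|+|\partial\psi_\phi(z_t)|+|\ell_t|\le b_t\quad\text{for all }x\in U\text{ and all }\partial,
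$$
*and that $\sup_{x\in U,\,t\ge0}\mathbb E\,b_t^4<\infty$ for each start. Then Assumption 3 holds, with (M) in every case.*

**Discrete MDP.** Take finite spaces, positive $C^2$ policy and transition probabilities, and a $C^1$ reward. On a small ball $U$, Proposition 1 applies with constant $b_t$.

**Continuous MDP.** Take the linear example of Anand et al. (2025), with dynamics $s_+=\theta_ss+\theta_aa+\epsilon$, Gaussian noise $\epsilon$, and reward $\exp(-\lambda(\theta_qs^2+\theta_ra^2))$. Let the initial state be Gaussian and the policy be $\mathcal N(-\phi s,\sigma_a^2)$. Suppose that $\lambda,\theta_q,\theta_r>0$ and $|\theta_s-\theta_a\phi|<1$ at $\bar x$. On a small ball, the reward and its gradient are bounded, and $b_t$ can be taken quadratic in $(z_{t-1},z_t)$. Stability bounds each moment of $z_t$ uniformly in $t$ and $x$. Proposition 1 therefore applies, although the scores are unbounded.

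**Failure without Assumption 3.** Let the states be independent and uniform on $(0,1)$, and let $a\sim\mathcal N(\phi,1)$. Choose a smooth odd function $\beta$, supported where $1\le|v|\le2$, with $\int_0^\infty\beta(v)\,dv=1$. For $|\theta|<1/2$, set
$$
R_\theta(s,a)=\cos a+u_\theta(s)\sin a,\qquad u_\theta(s)=\beta(s/\theta)\ \ (\theta\ne0),\qquad u_0=0 .
$$
This reward is bounded. It is smooth in $\theta$, since $u_\theta(s)=0$ for $|\theta|<s/2$. Put $k=e^{-1/2}/(1-\gamma)$. From $\int_0^1u_\theta(s)\,ds=\theta$ we get
$$
Q_x=R_\theta+\gamma k(\cos\phi+\theta\sin\phi),\qquad \hat\varphi(x)=k(\theta\cos\phi-\sin\phi).
$$
Assumptions 1 and 2 hold at $\bar x=(0,0)$, and $\phi(\theta)=\arctan\theta$ has derivative $1$ there. However, $\nabla_\theta Q_x\equiv0$ at $\bar x$, and $\hat\rho_x$ does not depend on $\theta$. The second bracket of (4) thus vanishes and the formula fails. Some interchange condition is therefore needed in any proof.

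## 6 Discussions

Under the original convention (L), the proof consists of one product rule, three substitutions and the IFT. The product rule is the calculation that Anand et al. (2025) already need for their Lemma 1. Their operator argument for the critic, including the auxiliary Lemma 3, is replaced by the substitution $f_x=R_\theta$.

The route through Wang et al. (2021) also takes more steps. To reach (4) from their formulas, one must split the score of a whole trajectory into past and future at each time, condition on the present to identify $Q_x$ and its derivatives, and pass to an infinite horizon. In (2), each path ends at the time when the integrand is evaluated. The weight $p_x$ then contains the past and $Q_x$ contains the future, so the product rule produces the terms of (4) already separated.

### Limitations

As in the original theorem, the result is local and requires densities and a nonsingular Jacobian. The three-timescale convergence analysis in Appendix B of Anand et al. (2025) is a separate result, which we do not treat.

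## 7 Conclusions

The critic and the policy gradient are both discounted sums, and one identity differentiates them with respect to policy and simulator parameters alike. This yields the SPG sensitivity formula with all of its terms. Bounded second moments suffice to justify the interchanges involved.

## Appendix A: Proof of Theorem 1, Lemma 1, and Corollary 1

### A.1 Proof of Theorem 1

Apply Lemma 1 to the three sums in (1).

1. The choice $f_x=R_\theta$, from the fixed start $z$, gives (5).
2. The choice $f_x=\bar\eta$, from the on-policy start, gives (6), since $\partial\bar\eta=0$.
3. The choice $f_x=\psi_\phi Q_x$, from the on-policy start, has the right side of (6) as its $W_t$ term. Hence, at $\bar x$,
$$
\partial\hat\varphi=\mathbb E_{\hat\rho_x}\bigl[(\partial\psi_\phi)\,Q_x+\psi_\phi\,\partial Q_x\bigr]+\partial\,\mathbb E_{\hat\rho_x}[\bar\eta].
\tag{7}
$$

As $\partial$ runs over the coordinates of $\phi$, equation (7) gives the columns of the first bracket in (4). For the coordinates of $\theta$ we have $\partial\psi_\phi=0$, and (7) gives the columns of the second. The two brackets are therefore $\nabla_\phi\hat\varphi$ and $\nabla_\theta\hat\varphi$.

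The IFT (Krantz and Parks, 2002) states that, near a zero of a $C^1$ map $\hat\varphi$ at which $\nabla_\phi\hat\varphi$ is nonsingular, the zero set is the graph of a $C^1$ map with $\nabla_\theta\phi=-(\nabla_\phi\hat\varphi)^{-1}\nabla_\theta\hat\varphi$. By Assumption 2 it applies at $\bar x$ and gives (4). ∎

### A.2 Proof of Lemma 1

The weight $p_x$ is a finite product, so $\partial p_x=p_xW_t$ wherever $p_x>0$. This also holds where $p_x=0$, because a nonnegative differentiable function has zero derivative at a zero. Thus
$$
\partial(p_xf_x)=p_xh_t .
\tag{8}
$$
Under (L), integrating (8) and using (2) proves (3).

Under (M) we justify the interchange, treating each component of $f_x$ separately. By (8), $g_x=p_xh_t$ is continuous in $x$ on each path. For $c>0$, let $g^c_x$ be $g_x$ clipped to $[-cp_x,cp_x]$, which is again continuous in $x$. Since $\int p_x$ is constant, Fatou's lemma applied to $cp_x\pm g_x^c\ge0$ shows that both $\pm\int g^c_x$ are lower semicontinuous. So $\int g^c_x$ is continuous. Moreover,
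$$
\int|g_x-g^c_x|=\int p_x\,(|h_t|-c)_+\le\frac1c\int p_xh_t^2 ,
$$
which tends to zero uniformly on $U$ as $c\to\infty$. Hence $G(x)=\int g_x$ is continuous.

Let $e$ be the coordinate vector corresponding to $\partial$. Since $\int|g_x|\le\int p_x(1+h_t^2)$ is bounded on $U$, the fundamental theorem of calculus on each path and Fubini's theorem give
$$
\int p_{x+\varepsilon e}f_{x+\varepsilon e}-\int p_xf_x=\int_0^\varepsilon G(x+ue)\,du .
$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves (3) on $U$, with both sides equal to $G$. ∎

### A.3 Proof of Corollary 1

For a fixed start, $W_t=\sum_{j=1}^t\ell_j$. The hypotheses make the double sum in (5) absolutely integrable, so
$$
\mathbb E^z_x\sum_{t\ge0}\gamma^tR_\theta(z_t)W_t
=\sum_{j\ge1}\gamma^j\,\mathbb E^z_x\Bigl[\ell_j\sum_{t\ge j}\gamma^{t-j}R_\theta(z_t)\Bigr]
=\sum_{j\ge1}\gamma^j\,\mathbb E^z_x\bigl[\ell_jQ_x(z_j)\bigr].
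$$
The last step conditions on $(z_0,\dots,z_j)$. For a coordinate of $\theta$, $\ell_j$ is the transition score. For a coordinate of $\phi$, it is the policy score, and $\partial R_\theta=0$. ∎

## Appendix B: Details on Illustrative Examples

**Proof of Proposition 1.** Let $\|\cdot\|_q$ be the $L^q$ norm under the start in question. Constants $C$ may depend on that start, but not on $t$ or $x\in U$. Minkowski's inequality gives $\|W_t\|_4\le C(t+1)$ and $\|W_{t+j}-W_t\|_4\le Cj$. Since $\sum_t\gamma^t(t+1)^2<\infty$, it suffices to show that each of the three integrands is $C^1$ in $x$ and satisfies
$$
\|f_x(z_t)\|_2+\|\partial f_x(z_t)\|_2+\|f_x(z_t)W_t\|_2\le C(t+1).
\tag{9}
$$

For $f_x=R_\theta$, this follows from the bounds on the reward and its gradient. By Lemma 1, the bounded function $Q_x$ is then $C^1$ in $x$, and (5) holds on $U$. Under the on-policy start, the Markov property turns (5) into
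$$
\partial Q_x(z_t)=\sum_{j\ge0}\gamma^j\,\mathbb E_x\bigl[\partial R_\theta(z_{t+j})+R_\theta(z_{t+j})(W_{t+j}-W_t)\,\big|\,z_t\bigr].
$$
Conditional expectation does not increase the $L^4$ norm, so $\|\partial Q_x(z_t)\|_4\le C\sum_j\gamma^j(j+1)$, uniformly in $t$ and $x$.

Both $f_x=\psi_\phi Q_x$ and $f_x=\bar\eta$ are thus $C^1$ in $x$. They satisfy $|f_x(z_t)|\le Cb_t$ and $|\partial f_x(z_t)|\le b_t\bigl(C+|\partial Q_x(z_t)|\bigr)$. The inequality $\|XY\|_2\le\|X\|_4\|Y\|_4$ now gives (9). ∎
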